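\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathrm{Err}}

\title{Quantile regression for every stationary time series\\ using chronologically honest random forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency theorems for random forests on time series rely on a model or on a mixing condition. We show that neither is needed if the two samples of an honest tree are separated in time. Each tree is grown on observations before a randomly drawn date, and its leaves are filled with the observations after that date. The trees obey balance, depth and subsample-size conditions and draw candidate lags from a fixed law, but their splitting criterion is arbitrary. For every strictly stationary process, this forest forecasts the conditional quantiles given the infinite past consistently in probability.

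Three negative results complement this theorem. First, the usual forest with random halves, a fixed leaf size and thresholds at subsample values fails at tail levels on a stationary ergodic first-order autoregression, whatever its splitting criterion. Second, for regression on one stationary ergodic covariate, no method that is both rank-based and symmetric in the training pairs is universally consistent. Third, in the same setting, a function fitted on $T$ observations can be universally consistent over the next $T'$ dates if and only if $T'=o(T)$.
\end{abstract}

\section{Introduction}\label{sec1}

Quantile regression (Koenker and Bassett, 1978) is a basic tool for time series, in part because Value-at-Risk is a quantile of the next return given the past. Parametric specifications such as CAViaR (Engle and Manganelli, 2004) can be wrong. Kernel estimators (Cai, 2002) avoid a parametric form, but their theory fixes the number of lags and assumes smoothness and mixing.

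Random forests (Breiman, 2001) choose their neighborhoods from the data. Meinshausen (2006) applied them to quantiles. Wager and Athey (2018) and Athey et al.\ (2019) developed the theory of honest forests and Generalized Random Forests (GRF) for i.i.d.\ data. In an honest tree, one sample places the splits and another fills the leaves. Forests for dependent data were studied by Davis and Nielsen (2020), Goehry (2020), Saha et al.\ (2020) and Zhang et al.\ (2025), under structural or weak dependence conditions.

Shiraishi, Nakamura and Shibuki (2024) introduced the time series Quantile Regression Forest (tsQRF). Their consistency theorem concerns the model $Y_t=g(Y_{t-1},\dots,Y_{t-p})+\varepsilon_t$, where $p$ is known, $g$ is bounded and Lipschitz, and the i.i.d.\ errors have a positive, light-tailed density. They ask for extensions to unbounded $g$, to ARCH-type models and to unknown $p$. Behind these requests lies one question: for which time series does a forest forecast quantiles consistently?

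Some forecasters are known to work for all stationary ergodic processes. They use pattern recurrences (Ornstein, 1978; Algoet, 1992; Morvai et al., 1996, 1997), or they weight many experts by past performance (Gy\"orfi et al., 1999; Biau and Patra, 2011; Gaillard and Baudin, 2014). Ordinary regression estimators are more fragile. The partitioning estimate can fail to be strongly consistent (Gy\"orfi et al., 1998). Moreover, no regression estimator is consistent at an independent test point for all ergodic processes (Nobel, 1999). To our knowledge, it has not been determined whether forests with data-driven splits can be universally consistent.

We show that they can, and that the answer depends on how honesty is arranged.
\begin{enumerate}
\item Place the splits with data before a random date and fill the leaves with data after it. Under conditions (A-3)--(A-6) below, which concern only the algorithm, the forest is consistent for every strictly stationary process (Theorem \ref{thm1}). No order is selected, and the trees have equal weights.
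\item Keep the random halves and the fixed leaf size of tsQRF. Then tail quantiles are inconsistent, for every splitting criterion, in a model $Y_t=g(Y_{t-1})+\varepsilon_t$ with measurable $g$ and singular errors (Theorem \ref{thm2}). The same example shows that the nearest neighbor theorem of Stone (1977) does not extend to stationary ergodic forecasting.
\item Tuning cannot replace the time order. With one real covariate, every method that ignores the order of the training pairs and uses only the ranks of the covariate fails on some stationary ergodic process (Theorem \ref{thm3}).
\item In that one-covariate setting, universal consistency over a test period of length $T'$ without refitting is possible exactly when $T'=o(T)$ (Theorem \ref{thm4}). This locates the boundary between the positive results on one-step forecasting and Nobel's negative result. Our forest attains it.
\end{enumerate}

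Several ingredients have precedents. The random date plays the role of the Ces\`aro average in Bailey (1976) and Morvai et al.\ (1997). Separate streams for structure and estimation appear in the online forests of Denil et al.\ (2013) for i.i.d.\ data. Our negative results use cutting and stacking, as do Gy\"orfi et al.\ (1998), Adams and Nobel (1998) and Nobel (1999). Covariates that approach a few misleading points were used by Blanchard (2022) to defeat the nearest neighbor rule on a nonstationary sequence.

Section \ref{sec2} defines the forest and states its consistency. Section \ref{sec3} gives the negative results, and Section \ref{sec4} lists open problems. The theorems are proved in the appendix.

\section{Theoretical Results}\label{sec2}

Let $Y_t$ be real. Let $\bm X_t=(X_{t,1},X_{t,2},\dots)$ be a list of $p_\infty\in\mathbb N\cup\{\infty\}$ real features that are known before $Y_t$ is observed. Put
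\[
\mathcal F_{t-1}=\sigma(\bm X_u,\ u\le t;\ Y_u,\ u<t),\qquad F_t(y)=\PP(Y_t\le y\mid\mathcal F_{t-1}).
\]
For fixed $\tau\in(0,1)$, the target is the set of conditional $\tau$-quantiles
\[
Q_t=[q_t^-,q_t^+],\qquad q_t^-=\inf\{y:F_t(y)\ge\tau\},\quad q_t^+=\inf\{y:F_t(y)>\tau\}.
\]

\begin{assumption}\leavevmode
\begin{itemize}
\item[(A-1)] The process $\{(\bm X_t,Y_t)\}_{t\in\mathbb Z}$ is strictly stationary.
\item[(A-2)] For each $y$, $F_t(y)$ is almost surely a measurable function of $\bm X_t$.
\end{itemize}
\end{assumption}

\begin{remark}
The main case is $\bm X_t=(Y_{t-1},Y_{t-2},\dots)$. Then (A-2) holds automatically, and stationarity is the only assumption on the data. This covers all strictly stationary ARMA, GARCH, CAViaR, stochastic volatility and long-memory processes, with or without moments. Exogenous variables and their lags may be added to the list. For a Markov process of known order, finitely many lags suffice.
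\end{remark}

\subsection{Chronological double-sample tree and GRF score}

Let $X_t\in\R^p$ consist of the first $p=p(T)$ features. We observe the pairs $(X_1,Y_1),\dots,(X_T,Y_T)$ and use the fitted function at the dates $T+1,\dots,T+T'$, where $T'=T'(T)\ge1$. Let $m$ be the power of two with $2m\le T<4m$, and let $s=s(T)\le m$.

\begin{definition}\label{def1}
(Chronological double-sample) Draw a cut $c$ uniformly from $\{m,\dots,T-1\}$. Let $A^{\mathcal J}$ be a uniformly drawn subset of size $s$ of $\{c-m+1,\dots,c\}$, and let $A^{\mathcal I}=\{c+1,\dots,T\}$. The pairs indexed by these sets form the $\mathcal J$-sample and the $\mathcal I$-sample.
\end{definition}

\begin{definition}\label{def2}
(Splitting rule) Fix a law $\Xi$, not depending on $T$, on nonempty finite sets of feature indices. A finite tree is grown level by level from the root $\R^p$. At each node to be split, a candidate set $S\sim\Xi$ is drawn independently, and indices above $p$ are replaced by $p$. The rule selects a direction in $S$ and cuts the node along it into at most three intervals, each containing a point of the $\mathcal J$-sample. All decisions are measurable functions of the draws already made and of the $\mathcal J$-sample, listed in time order without dates. They do not use the value of $c$.
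\end{definition}

\begin{assumption}\leavevmode
\begin{itemize}
\item[(A-3)] ($\omega$-Regular) There is a fixed $\omega\in(0,1/2]$ such that, whenever $S=\{j\}$, each child either holds at most a fraction $1-\omega$ of its parent's $\mathcal J$-points, or has the same $j$-th feature at all its $\mathcal J$-points.
\item[(A-4)] (Random Split) $\pi_j:=\Xi(S=\{j\})>0$ for every feature $j$.
\item[(A-5)] (Leaf Size) Every node of depth less than $D$ with more than $k$ $\mathcal J$-points is split, where $k\ge1$, $k/s\to0$ and $D\to\infty$.
\item[(A-6)] (Subsample Size) $sT'/T\to0$ and $p\to p_\infty$.
\end{itemize}
\end{assumption}

\begin{remark}
The criterion is arbitrary, so the GRF criterion is allowed, as are fully grown trees with fixed $k$. One choice of $\Xi$ draws $\max\{1,\mathrm{Poisson}(\lambda)\}$ lags with probabilities proportional to $j^{-2}$. Splits with one or three children are allowed only so that ties can be handled: separating the values below, at and above the median always satisfies (A-3).
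\end{remark}

\begin{definition}\label{def3}
(GRF score) Grow $B\ge1$ trees independently by Definitions \ref{def1} and \ref{def2}. Tree $b$ spreads unit weight equally over the indices $t\in A^{\mathcal I}$ for which $X_t$ lies in the leaf of $x$, or over all of $A^{\mathcal I}$ if there are none. Call these weights $\alpha_{b,t}(x)$, and put
\[
\alpha_t(x)=\frac1B\sum_{b=1}^B\alpha_{b,t}(x),\qquad \hat F_T(y\mid x)=\sum_{t=1}^T\alpha_t(x)\bm1_{\{Y_t\le y\}}.
\]
The GRF score is $\tau-\hat F_T(y\mid x)$.
\end{definition}

\subsection{Time Series Quantile Regression estimator}

\begin{definition}\label{def4}
The conditional quantile estimator and its error at date $T+h$ are
\[
\hat q_T(x)=\inf\{y:\hat F_T(y\mid x)\ge\tau\},\qquad \Err_{T,h}=\min\bigl\{1,\mathrm{dist}(\hat q_T(X_{T+h}),Q_{T+h})\bigr\}.
\]
\end{definition}

\begin{theorem}\label{thm1}
Assume (A-1)--(A-6). Let $\tau\in(0,1)$ and $B=B(T)\ge1$ be arbitrary.
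\begin{itemize}
\item[(i)] For every $y\in\R$, as $T\to\infty$,
\[
\max_{1\le h\le T'}\E\bigl[\hat F_T(y\mid X_{T+h})-F_{T+h}(y)\bigr]^2\to0,\qquad \max_{1\le h\le T'}\E[\Err_{T,h}]\to0.
\]
\item[(ii)] Suppose also that $s,p,k,D$ and the splitting rule depend on $T$ only through $m$, that $s=O(m/(\log m)^2)$, and that forests for different $T$ are randomized independently. Then
\[
\frac1n\sum_{T=2}^n\Err_{T,1}\to0\quad\text{almost surely.}
\]
\end{itemize}
\end{theorem}

The theorem concerns the features that actually occur after date $T$. It does not assert uniform convergence in $x$, since the target is only a measurable function.

\begin{remark}
The proof gives the finite-sample bound (\ref{eqA2}), which holds for any partition into at most $s$ cells determined by the $\mathcal J$-sample. Suppose that $X_t\in[0,1]^p$ with $p$ fixed, and that $F_t(y)$ is a Lipschitz function of $X_t$. For $h=1$ and a partition into about $(T/\log T)^{p/(p+2)}$ equal cubes, the bound is $O((\log T/T)^{2/(p+2)})$. This is the i.i.d.\ rate up to the logarithm, and it needs no mixing.
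\end{remark}

\section{Negative Results}\label{sec3}

\subsection{Random halves}

Take $p=1$ and $X_t=Y_{t-1}$. A \emph{random-halves forest} draws for each tree a uniform subset of size $s$ of $\{1,\dots,T\}$ and divides it uniformly into $A^{\mathcal I}$ and $A^{\mathcal J}$, with $|A^{\mathcal I}|=\lfloor s/2\rfloor$. Its splits have the form $\{x\le\zeta\}$, $\{x>\zeta\}$, where $\zeta$ is a feature value in the subsample. Each leaf contains between $k$ and $2k-1$ $\mathcal I$-points. The splitting rule is otherwise arbitrary. Weights and quantiles are formed as above, from any number of trees or from all subsamples. This class contains tsQRF.

\begin{theorem}\label{thm2}
Let $s=s(T)\to\infty$ with $s\le T$. Fix $k\ge1$ and $\tau$ with $\min\{\tau,1-\tau\}<1/(4k-2)$. There is a stationary ergodic process
\[
Y_t=g(Y_{t-1})+\varepsilon_t
\]
on which every random-halves forest satisfies $\limsup_T\PP(\Err_{T,1}=1)>0$. Here $g$ is bounded and Borel. The errors are i.i.d., bounded, centered and independent of the past, and their distribution function is continuous.

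For every $\tau\in(0,1)$ and every sequence $1\le k_T=o(T)$, the empirical $\tau$-quantile of the responses of the $k_T$ nearest neighbors fails in the same way on a process of this form.
\end{theorem}

For $k=5$ this includes the levels $1\%$, $2.5\%$ and $5\%$ and their complements. It does not contradict Shiraishi et al.\ (2024), who assume a Lipschitz $g$ and an error density. The chronological forest is consistent on the same process by Theorem \ref{thm1}.

\subsection{Methods that ignore the time order}

Let $\mathcal P$ be the class of stationary ergodic processes $\{(X_t,Y_t)\}$ in which $X_t$ is one real covariate with a continuous distribution function and $Y_t=g(X_t)\in\{0,1\}$ for a Borel function $g$. Then $Q_t=\{Y_t\}$ for every $\tau$, and (A-1) and (A-2) hold with $p_\infty=1$.

A \emph{method} is any sequence of Borel, possibly randomized, estimators $\hat q_T(x)$ computed from $T$ pairs. It is \emph{symmetric} if the law of $\hat q_T(x)$ is unchanged when the pairs are permuted. It is \emph{rank-based} if this law is unchanged when a strictly increasing map is applied to $X_1,\dots,X_T$ and $x$.

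\begin{theorem}\label{thm3}
For every symmetric rank-based method there is a process in $\mathcal P$ with $\limsup_T\E[\Err_{T,1}]>0$.
\end{theorem}

The theorem covers bagged or boosted trees whose thresholds are observed values and whose criterion depends only on the responses in the children. It still applies if they are tuned by out-of-bag error or by cross-validation with random folds. A chronological forest with such splits is rank-based and consistent on $\mathcal P$, so symmetry cannot be dropped from the statement.

\begin{remark}
The rank condition cannot be dropped either. Take a deterministic partition of $\R$ into $s=o(T)$ intervals, with mesh tending to zero on compact sets, and average the labels in the cell of $x$. By stationarity, the risk equals the mean risk at the dates $t=1,\dots,T$ with training windows $[t-T,t)$. Each cell is found empty at most once. At the other dates the estimate averages a run of consecutive visits to the cell. The discrete Hardy--Littlewood maximal inequality, applied along these visits, bounds the mean squared error by $s/T+C\,\E[\mathrm{Var}(Y_0\mid\text{cell of }X_0)]$, which tends to zero.
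\end{remark}

\subsection{Length of the test period}

\begin{theorem}\label{thm4}
Let $T'=T'(T)\ge1$. There is a method such that
\begin{equation}\label{eq3-1}
\frac1{T'}\sum_{h=1}^{T'}\E[\Err_{T,h}]\to0\quad\text{for every process in }\mathcal P
\end{equation}
if and only if $T'=o(T)$. In that case a chronological forest satisfies (\ref{eq3-1}).
\end{theorem}

The negative half applies to all methods, whether or not they are symmetric or rank-based. It does use the fact that the fitted function has one covariate as its argument.

\section{Summary and Future Work}\label{sec4}

With the two samples separated at a random date, a forest satisfying (A-3)--(A-6) is consistent for every stationary series. For forecasting, this answers the questions of Shiraishi et al.\ (2024) on boundedness, ARCH effects and unknown order together. Theorems \ref{thm2}--\ref{thm4} show, in one-dimensional settings, that such generality requires rank-based forests to use the time order and requires every method to be refitted.

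The counterexamples are deliberately irregular, and they do not show that random halves perform badly on financial data. We have made no numerical comparison. Rates for particular greedy criteria and confidence intervals will need further assumptions. It also remains to determine whether Theorem \ref{thm1} holds when the candidate lags are drawn uniformly from a growing set.

\appendix
\section{Proofs}\label{app}

We first study one tree with a fixed cut $c$, at a fixed $y\in\R$. Write $\xi$ for its remaining randomization, $\E_\xi$ for expectation over $\xi$ given the data, and $L(x)$ for the leaf of $x$. Let $e_{c,n,h}$ be the error of this tree in estimating $F_{c+n+h}(y)$ when its $\mathcal I$-sample consists of the dates $c+1,\dots,c+n$. Define the approximation error
\[
\mathcal E_c=\min_{(a_L)}\frac1{4m}\sum_{t=c+1}^{c+4m}\bigl(F_t(y)-a_{L(X_t)}\bigr)^2,
\]
where the minimum is over one constant for each leaf.

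\begin{lemma}\label{lem1}
There is a random variable $Z_c\ge0$ with $\E[Z_c]\le s(2+\log\lceil4m/s\rceil)$ such that, for $1\le h\le m$,
\begin{equation}\label{eqA1}
\sum_{n=1}^{3m}e_{c,n,h}^2\le204\,m\,\mathcal E_c+2hs+12Z_c.
\end{equation}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem1}}
There are at most $s$ leaves, and they are determined by $\mathcal F_c$ and $\xi$. Fix a leaf $L$. Let $\sigma_1<\dots<\sigma_\nu$ be the dates in $(c,c+4m]$ at which $X_t\in L$. With the minimizing constant $a_L$, put
\[
r_i=|F_{\sigma_i}(y)-a_L|,\qquad M_i=\sum_{l\le\min(i,\nu)}\bigl(\bm1_{\{Y_{\sigma_l}\le y\}}-F_{\sigma_l}(y)\bigr),\qquad U_i=\frac1i\max_{l\le i}|M_l|.
\]
If $c+n+h=\sigma_i$, the tree averages over the first $i'$ visits, where $i-h\le i'<i$. Over all leaves, at most $2hs$ dates have $i<2h$, and each contributes at most one to (\ref{eqA1}). If $i\ge2h$, then $i'\ge i/2$, so
\[
|e_{c,n,h}|\le r_i+\frac2i\sum_{l\le i}r_l+2U_i.
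\]
Hardy's inequality states that $\sum_i(i^{-1}\sum_{l\le i}r_l)^2\le4\sum_ir_i^2$. Hence these dates contribute at most $51\sum_ir_i^2+12\sum_{i\le\nu}U_i^2$. Summing over the leaves gives (\ref{eqA1}) with $Z_c=\sum_L\sum_{i\le\nu}U_i^2$.

The event $\{\sigma_l=t\}$ is determined by $\mathcal F_{t-1}$ and $\xi$. Therefore, given $\mathcal F_c$ and $\xi$, the sequence $(M_i)$ is a martingale whose increments lie in predictable intervals of length one. The maximal Hoeffding--Azuma inequality bounds the conditional probability of $\{U_i>v\}$ by $2e^{-2iv^2}$. The conditional second and fourth moments of $U_i$ are thus at most $1/i$ and $1/i^2$.

Let $K=\lceil4m/s\rceil$. For $i>K$ use $U_i^2\le1/(2K)+KU_i^4/2$. There are $4m$ visits in total, so
\[
\E[Z_c]\le s\sum_{i\le K}\frac1i+\frac{4m}{2K}+\frac{sK}2\sum_{i>K}\frac1{i^2}\le s(2+\log K).\qquad\qed
\]

\medskip
The next lemma shows that the leaves are also fine enough for the dates after the cut.

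\begin{lemma}\label{lem2}
Under (A-1)--(A-6), $\max_{m\le c<4m}\E_\xi[\mathcal E_c]\to0$ almost surely as $T\to\infty$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem2}}
Let $\phi:\R\to(0,1)$ be an increasing homeomorphism. Lipschitz functions of finitely many coordinates are dense in $L^2$ of any Borel probability measure on $[0,1]^{p_\infty}$. By (A-2), for each $l$ there is therefore a $[0,1]$-valued Lipschitz function $G_t$ of $\phi(X_{t,1}),\dots,\phi(X_{t,J_0})$ with $\E(F_t(y)-G_t)^2\le2^{-l}$. Denote its Lipschitz constant for the $\ell^1$ distance by $\Lambda$. By Birkhoff's theorem, $n^{-1}\sum_{t=1}^n(F_t(y)-G_t)^2$ converges almost surely to a limit $\Gamma_l$ with $\E[\Gamma_l]\le2^{-l}$. In particular, $\Gamma_l\to0$ almost surely.

Fix $l$, a depth $d$ and a number of features $J\ge J_0$. Take $T$ so large that $D>d$ and $p\ge J$.

\emph{Step 1: the $\mathcal J$-sample.} Let $\Pi_i$ be the partition after $i$ levels. It has at most $3^i$ cells. For a cell $P$, let $n_P$ be its number of $\mathcal J$-points, and let $R_j(P)$ be the length of the range of $\phi(X_{t,j})$ over them. Put $V_j(i)=s^{-1}\sum_{P\in\Pi_i}n_PR_j(P)$.

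No split increases this sum. If $S=\{j\}$ at $P$, then (A-3) shows that the children $C$ satisfy
\[
\sum_Cn_CR_j(C)\le(1-\omega)n_P\sum_CR_j(C)\le(1-\omega)n_PR_j(P).
\]
Cells with at most $k$ points contribute at most $3^ik/s$ to $V_j(i)$. By (A-4) and (A-5),
\[
\E_\xi[V_j(i+1)]\le(1-\omega\pi_j)\E_\xi[V_j(i)]+3^ik/s,
\]
so $\E_\xi[V_j(d)]\le(1-\omega\pi_j)^d+3^dk/s$. For $P\in\Pi_d$, let $a_P$ be the value of $G_t$ at one of its $\mathcal J$-points, and write $P_t$ for the cell containing $X_t$. Then
\[
\frac1s\sum_{t\in A^{\mathcal J}}|G_t-a_{P_t}|\le\Lambda\sum_{j\le J_0}V_j(d).
\]

\emph{Step 2: comparison with later dates.} Call a product of intervals a box. For each probability measure on $\R^{J+1}$ and each $\eta>0$, there is a finite family of boxes such that every box lies between two members whose measures differ by at most $\eta$. Its size can be bounded in terms of $\eta$ and $J$ alone. To obtain it, cut each axis at finitely many marginal quantiles and treat the cut points as separate cells.

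This fact, Birkhoff's theorem and the ergodic decomposition show that the empirical measures of $(X_{t,1},\dots,X_{t,J},G_t)$, $t=1,\dots,n$, converge almost surely, uniformly over boxes. By taking differences, the convergence is also uniform over all windows of length at least $m$ inside $[1,8m]$. The same finite families and Chebyshev's inequality show that a uniform subsample of size $s\to\infty$ approximates any such window uniformly over boxes.

Let $\Delta_c$ be the largest difference, over boxes, between the empirical measures of these vectors on $A^{\mathcal J}$ and on $(c,c+4m]$. We have shown that $\max_c\E_\xi[\Delta_c]\to0$ almost surely.

\emph{Step 3: conclusion.} Except with $\xi$-probability at most $3^d\,\Xi(\max S>J)$, the cells of $\Pi_d$ are boxes in the first $J$ features. We have
\[
|G_t-a|=\int_0^1\bigl(\bm1_{\{G_t>a+v\}}+\bm1_{\{G_t<a-v\}}\bigr)dv.
\]
On that event, the averages of $|G_t-a_{P_t}|$ over $A^{\mathcal J}$ and over $(c,c+4m]$ therefore differ by at most $2\cdot3^d\Delta_c$. The leaves refine $\Pi_d$, and $(F_t(y)-a_{P_t})^2\le2(F_t(y)-G_t)^2+2|G_t-a_{P_t}|$. Hence, almost surely,
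\[
\limsup_T\max_c\E_\xi[\mathcal E_c]\le2\Gamma_l+2\Lambda\sum_{j\le J_0}(1-\omega\pi_j)^d+2\cdot3^d\,\Xi(\max S>J).
\]
Let $J\to p_\infty$, then $d\to\infty$, and then $l\to\infty$. \qed

\paragraph{Proof of Theorem \ref{thm1}}
Write $\delta_{T,h}(y)=\hat F_T(y\mid X_{T+h})-F_{T+h}(y)$. By convexity, its square is at most the average squared error of the trees. By (A-1) and Definition \ref{def2}, the law of $e_{c,n,h}$ does not depend on $c$. Also, $T-c$ is uniform on $\{1,\dots,T-m\}$, and $m\le T-m\le3m$. For $h\le m$, Lemma \ref{lem1} gives
\begin{equation}\label{eqA2}
\E[\delta_{T,h}(y)^2]\le\frac1m\sum_{n=1}^{3m}\E[e_{m,n,h}^2]\le204\,\E[\mathcal E_m]+\frac sm\bigl(2h+24+12\log\lceil4m/s\rceil\bigr).
\end{equation}
The right side tends to zero uniformly in $h\le T'$, by Lemma \ref{lem2}, bounded convergence and (A-6).

To pass to quantiles, fix $\epsilon>0$ and let $\mathcal Y_l=2^{-l}\mathbb Z\cap[-l,l]$. Let $\Omega_{t,l}$ be the event that some $y^-,y^+\in\mathcal Y_l$ satisfy
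\[
y^-\ge q_t^--\epsilon,\quad y^+\le q_t^++\epsilon,\quad F_t(y^-)\le\tau-1/l,\quad F_t(y^+)\ge\tau+1/l.
\]
These events increase to the whole space as $l\to\infty$. On $\Omega_{T+h,l}$, if all errors on the grid are below $1/l$, then $y^-\le\hat q_T(X_{T+h})\le y^+$. Thus
\begin{equation}\label{eqA3}
\Err_{T,h}\le\epsilon+\bm1_{\Omega_{T+h,l}^c}+l^2\sum_{y\in\mathcal Y_l}\delta_{T,h}(y)^2.
\end{equation}
Take expectations, and let $T\to\infty$, $l\to\infty$ and $\epsilon\to0$. This proves (i).

For (ii), let $\E_*$ average over all randomization given the data. The sample sizes $T\in[2m,4m)$ use the same rule, so Lemma \ref{lem1} gives
\[
\frac1m\sum_{T=2m}^{4m-1}\E_*[\delta_{T,1}(y)^2]\le\frac1{m^2}\sum_{c=m}^{4m-1}\sum_{n=1}^{3m}\E_\xi[e_{c,n,1}^2]\le612\max_c\E_\xi[\mathcal E_c]+\frac{6s}m+\frac{12}{m^2}\sum_c\E_\xi[Z_c].
\]
The expectations of the last term are summable over $m=2^j$, because they are $O(j^{-2}\log j)$. With Lemma \ref{lem2}, the right side tends to zero almost surely. Given the data, the variables $\delta_{T,1}(y)^2$ are independent and bounded. By the strong law, their time average also tends to zero almost surely.

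By Birkhoff's theorem, the frequency of the events $\Omega_{t,l}^c$ converges. Its limit decreases in $l$ and has mean $\PP(\Omega_{0,l}^c)\to0$. Averaging (\ref{eqA3}) now proves (ii). \qed

\paragraph{Proof of Theorem \ref{thm2}}
We build a process in which the next feature often lies immediately to the left of a small group of misleading points.

\emph{Step 1: the process.} Put $N_0=2$. Choose integers $T_n$ recursively, and set
\[
N_n=2T_n,\qquad b_n=2^{-n-4}T_n,\qquad\gamma_n=2^{-2n-5}/N_{n-1}.
\]
We require that $b_n$ be a multiple of $N_{n-1}$ and that $\gamma_ns(T_n)\ge n$. For nearest neighbors we require $\gamma_nT_n\ge\max\{n,k_{T_n}\}$ in place of the second condition. Both are possible, since $\gamma_n$ does not depend on $T_n$.

Let $(\theta_n)$ be random residues, with $\theta_n$ uniform modulo $N_n$ and $\theta_{n+1}\equiv\theta_n$ modulo $N_n$. Define the clocks $\theta_{n,t}=(\theta_n+t)\bmod N_n$. They form an odometer, which is ergodic, and at each date they have the same parity. Call $t$ \emph{marked} if its clocks are even and $\theta_{n,t}<b_n$ for some $n$. This has probability at most $\sum_nb_n/N_n=1/32$.

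Let $\rho_{n,t}\in\{0,\dots,N_n-1\}$ be the position of $\theta_{n,t}$ in the list
\[
T_n,\dots,2T_n-1,\quad b_n,\dots,T_n-1,\quad0,\dots,b_n-1.
\]
Let $\beta_{n,t}$ be i.i.d.\ fair bits, independent of the clocks. Put $a_1=1/4$ and $a_{n+1}=a_n3^{-N_n}/10$, and define
\[
Y_t=\pm2\cdot\bm1_{\{t-1\text{ is marked}\}}+\sum_{n\ge1}a_n\bigl(2\beta_{n,t}+1-3^{-\rho_{n,t}}\bigr).
\]
The sign is $+$ if $\tau\ge1/2$ and $-$ otherwise. The series lies in $[0,1)$, and its terms after the $n$-th add up to less than $a_n3^{-N_n}/2$. Hence values of $Y_t$ are ordered lexicographically by the first term and the digits $\beta_{1,t},\rho_{1,t},\beta_{2,t},\rho_{2,t},\dots$.

In particular, $Y_{t-1}$ determines all the clocks. Thus $Y_t=g(Y_{t-1})+\varepsilon_t$, with $g$ bounded and Borel and $\varepsilon_t=\sum_na_n(2\beta_{n,t}-1)$. The process is a factor of the product of an ergodic system and an i.i.d.\ one, so it is ergodic.

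\emph{Step 2: the neighbors of the test point.} Let $n\ge2$ and $T=T_n$. The training pairs are $(Y_u,Y_{u+1})$ for $0\le u<T$, and the test feature is $Y_T$. With probability at least $1/4-1/32$, the clock $\theta=\theta_{n,T}$ is even and less than $T$, and the date $T$ is unmarked. Work on this event. Then $\theta\ge b_n$ and $Q_{T+1}\subset[0,1]$.

The $n$-th clocks of the training features are $T+\theta,\dots,2T-1,0,\dots,\theta-1$. Those placed after $\theta$ in the list are exactly $0,\dots,b_n-1$. Let $\mathcal H$ be the set of training dates $u$ with
\[
\theta_{n,u}<b_n,\qquad u\equiv T\pmod{N_{n-1}},\qquad\beta_{l,u}=\beta_{l,T}\quad(l\le n).
\]
These dates have even clocks, so $u-1$ is unmarked, as is $T-1$. Consequently the features $Y_u$, $u\in\mathcal H$, are the $|\mathcal H|$ immediate successors of $Y_T$ among the training features. Each such $u$ is marked, so its response is at least $2$ for the sign $+$ and at most $-1$ for the sign $-$.

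Given the clocks, $|\mathcal H|$ is binomial with mean $2\gamma_nT\ge2n$. Hence $|\mathcal H|\ge\gamma_nT$ with probability tending to one. Assume this as well.

\emph{Step 3: the estimators.} A subsample meets $\mathcal H$ with probability at least $1-e^{-\gamma_ns}\ge1-e^{-n}$. In that case its smallest feature above $Y_T$ comes from $\mathcal H$. No permitted split separates this feature from $Y_T$. It belongs to the $\mathcal I$-sample with probability $\lfloor s/2\rfloor/s$, and it then has weight at least $1/(2k-1)$.

The total forest weight $w\in[0,1]$ of $\mathcal H$ therefore has conditional mean at least $(1-o(1))/(4k-2)$. So $w>\min\{\tau,1-\tau\}$ with probability bounded away from zero. On that event the estimate is at least $2$ or at most $-1$, and $\Err_{T,1}=1$.

Finally, put $\rho=\rho_{n,T}$. By the bound on the tail of the series, the features from $\mathcal H$ are at distance less than $\frac32a_n3^{-\rho}$ from $Y_T$, and all other training features are farther away. Thus the $k_T$ nearest neighbors all come from $\mathcal H$. \qed

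\medskip
For Theorems \ref{thm3} and \ref{thm4}, fix a method. For a training sample $\mathcal D$ of size $T$ with binary labels, let $H_T(x;\mathcal D)$ be the probability that $\hat q_T(x)\ge1/2$. Put $e(x,y;\mathcal D)=|H_T(x;\mathcal D)-y|$. Then
\begin{equation}\label{eqA4}
e(x,0;\mathcal D)+e(x,1;\mathcal D)=1,\qquad\E[\Err_{T,h}]\ge\tfrac12\E[e(X_{T+h},Y_{T+h};\mathcal D)]\ \text{ on }\mathcal P.
\end{equation}

A \emph{word} is a finite sequence $W=((x_a,y_a))_{a\le|W|}$ with distinct real features and binary labels. Its risk is
\[
R_T(W)=\frac1{|W|\,T'}\sum_{h=1}^{T'}\sum_{a=T}^{|W|-h}e\bigl(x_{a+h},y_{a+h};(x_b,y_b)_{a-T<b\le a}\bigr).
\]
A word $W'$ is a \emph{$\delta$-extension} of $W$ if it contains at least two disjoint \emph{copies} of $W$. A copy is a block of $|W|$ consecutive entries whose $a$-th entry has label $y_a$ and a feature within $\delta$ of $x_a$. The remaining entries are \emph{spacers}. Their proportion in $W'$ is the \emph{cost} of the extension.

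\begin{lemma}\label{lem3}
Let $C\subset\R$ be closed. Suppose that, for each $T$ and each labeling, the restriction of $H_T$ to tuples of distinct points of $C$ is continuous. Then one can choose tolerances $\delta_n>0$, each depending only on $W_1,T_1,\dots,W_n,T_n$, with the following property. Let the words $W_n$ have features in $C$, and let $W_{n+1}$ be a $\delta_n$-extension of $W_n$ with cost $\epsilon_n$. If
\[
\prod_n(1-\epsilon_n)>0,\qquad T_n\to\infty,\qquad\inf_nR_{T_n}(W_n)>0,
\]
then (\ref{eq3-1}) fails.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem3}}
Choose $\delta_n\le\delta_{n-1}/2$, with $\delta_0=1$, so that the features of $W_n$ are more than $4\delta_n$ apart. Require also that moving them by at most $2\delta_n$ within $C$ changes each term $e$ of $R_{T_n}(W_n)$ by at most $1/n$.

The pattern of copies and spacers defines a rank-one cutting and stacking construction (Ferenczi, 1997). Its $n$-th tower has one level for each entry of $W_n$. The total measure is finite because $\prod(1-\epsilon_n)>0$, and the resulting transformation is ergodic. After normalization, the $n$-th tower has measure $\kappa_n=\prod_{l\ge n}(1-\epsilon_l)\to1$.

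Almost every point lies in all but finitely many towers. Its label $Y$ does not change from one tower to the next. Its feature converges to a limit $X\in C$, which is within $2\delta_n$ of its feature in tower $n$. Let $\{(X_t,Y_t)\}$ be the corresponding stationary process.

On tower $n$, the value of $X$ determines the level. So $Y$ agrees with a Borel function of $X$ with probability at least $\kappa_n$, and no atom of $X$ has mass above $1/|W_n|+1-\kappa_n$. Letting $n\to\infty$ shows that the process is in $\mathcal P$. A given date lies in each level of tower $n$ with probability $\kappa_n/|W_n|$. Hence the mean of $e$ over the test period, at sample size $T_n$, is at least $\kappa_n(R_{T_n}(W_n)-1/n)$. Now apply (\ref{eqA4}). \qed

\paragraph{Proof of Theorem \ref{thm3}}
Let $T'=1$, and suppose that a symmetric rank-based method satisfies (\ref{eq3-1}). Then $H_T$ is locally constant on tuples of distinct points, so Lemma \ref{lem3} applies with $C=\R$. Tolerances play no role here. Suppose that $x_a<x_b$ in $W$ implies that all copies of entry $a$ lie below all copies of entry $b$. Then an increasing change of features gives a $\delta$-extension for any $\delta$, with the same risk. We call such a word simply an extension.

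It suffices to prove the following claim. Applying it repeatedly with $\epsilon=2^{-n-2}$ then contradicts Lemma \ref{lem3}.

\medskip\noindent\emph{Claim.} For each word $W$ and each $\epsilon\in(0,1/4)$, there are arbitrarily large $T$ for which some extension $W'$ of cost at most $\epsilon$ has $R_T(W')\ge1/9$.
\medskip

The method cannot tell whether a new point between two groups joins the group on its left or the group on its right. We exploit each possibility with a different sequence of words.

\emph{Step 1: layouts.} Let $\ell=|W|$. Give each entry $i$ of $W$ a \emph{zone}, and order the zones as the features $x_i$ are ordered. In the \emph{$K$-layout}, each zone is divided, from left to right, into the slots
\[
\{0\},\ (0,1/K),\ \{1/K\},\ (1/K,2/K),\ \dots,\ \{1\}.
\]
These symbols only name the slots, and any slot may hold many points. In zone $i$, the slots $\{z\}$ are \emph{plain} and hold points with label $y_i$. The other slots are \emph{flipped} and hold points with label $1-y_i$. If $K$ divides $K'$, the $K'$-layout refines the $K$-layout.

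The \emph{probe} $(i,z)$, for $z=1/K,\dots,1$, is the location in zone $i$ between the slots $(z-1/K,z)$ and $\{z\}$. By symmetry and rank invariance, the value of $H_T$ at a probe depends only on the number of training points in each slot. Call such a vector of counts \emph{wary} if, in some zone $i$, the average of $e(\cdot,y_i)$ over the $K$ probes is less than $1/2$. By (\ref{eqA4}), the average of $e(\cdot,1-y_i)$ over these probes then exceeds $1/2$.

\emph{Step 2: a path of slot proportions.} We define proportions indexed by $u\in[0,1/2]$. In every zone, the flipped slots share mass $\epsilon/\ell$ equally, the slot $\{0\}$ has mass $(1-\epsilon-u)/\ell$, and the other plain slots have total mass $u/\ell$.

The path is built in rounds, starting from $u_0=0$ and $K_1=1$. In round $n$, as $u$ increases from $u_{n-1}$, mass is added at equal rates to the slots $\{1/K_n\},\dots,\{1\}$. Write $\mu_n(u)$ for the resulting proportions in the $K_n$-layout, and put $\eta_n=2^{-n-3}$.

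Call $u\in[u_{n-1}+\eta_n,1/2]$ \emph{critical} if $\mu_n(u)$ is a limit of the proportions of wary count vectors in the $K_n$-layout whose sizes tend to infinity. The critical set is closed. If it has no point below $1/2$, put $u_n=1/2$ and stop. Otherwise let $u_n$ be its least point, build a word $V_n$ as in Step 3, and continue with $K_{n+1}=K_n\,|V_n|!$.

\emph{Step 3: there are finitely many rounds.} All coordinates of $\mu_n(u_n)$ are positive. So there is a wary count vector, of arbitrarily large size $T_n$, whose proportions are within a factor $1\pm\eta_n$ of $\mu_n(u_n)$ in every slot. Take a sequence of $T_n$ slots with these counts, and repeat it once. Order the points within each flipped slot increasingly in time. This gives a word $V_n$ of length $2T_n$.

Every window of $T_n$ consecutive entries of $V_n$ has exactly the wary counts. Every flipped entry in the second half lies, relative to its window, at the probe just right of its slot. Using a zone that makes the counts wary, we get
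\begin{equation}\label{eqA5}
R_{T_n}(V_n)\ge\frac1{2T_n}\cdot\frac{(1-\eta_n)T_n\epsilon}{\ell K_n}\cdot\frac{K_n}2\ge\frac\epsilon{8\ell}.
\end{equation}

The sequence of slots and the order within plain slots are still free. For $n\ge2$ we choose them so that $V_n$ extends $V_{n-1}$. Put
\[
\vartheta_n=\frac{1-\epsilon-u_n}{1-\epsilon-u_{n-1}},\qquad r=\Bigl\lfloor\vartheta_n\,\frac{1-\eta_n}{1+\eta_{n-1}}\,\frac{T_n}{|V_{n-1}|}\Bigr\rfloor.
\]
Consider a slot of the $K_{n-1}$-layout with mass $\mu$ at $u_{n-1}$. It holds $M$ entries of $V_{n-1}$, where $1\le M\le(1+\eta_{n-1})\mu|V_{n-1}|$.
\begin{itemize}
\item If the slot is plain, its new count is at least $(1-\eta_n)\vartheta_n\mu T_n\ge rM$. It therefore has room for $r$ copies of each of its entries. We order the copies as the entries are ordered.
\item If the slot is flipped, it is divided into $K_n/K_{n-1}$ new flipped slots, and this number is a multiple of $M$. Give the $M$ entries, in order, equal groups of consecutive new flipped slots. Each group has total count at least $(1-\eta_n)\mu T_n/M\ge r$. Copies of different entries now lie in different slots, so ordering each slot by time respects the order of $V_{n-1}$.
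\end{itemize}
Let the sequence of slots list $r$ copies of $V_{n-1}$, followed by the unused points as spacers. For $T_n$ large, $V_n$ is then an extension of $V_{n-1}$, and one minus its cost is $r|V_{n-1}|/T_n\ge\vartheta_n(1-3\eta_{n-1})$.

The product of the $\vartheta_n$ telescopes and is at least $1/4$. If there were infinitely many rounds, Lemma \ref{lem3} and (\ref{eqA5}) would therefore contradict (\ref{eq3-1}). So the construction stops at some round $n_*$, with $u_{n_*}=1/2$.

\emph{Step 4: the extension of $W$.} Let $T=\ell b$ with $b$ large and even. We build a random word of $3b/2$ blocks. Each block has one point in each of the zones $1,\dots,\ell$, in this time order.
\begin{itemize}
\item The first $b-\lfloor\epsilon b\rfloor$ blocks go to the slots $\{0\}$.
\item The next $\lfloor\epsilon b\rfloor$ blocks are spread as evenly as possible over the flipped slots of the $K_{n_*}$-layout.
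\item For $j=1,\dots,b/2$, let $n$ satisfy $u_{n-1}<j/b\le u_n$. Each point of block $b+j$ draws $z$ independently and uniformly from $\{1/K_n,\dots,1\}$. It becomes the leftmost point so far of the slot $\{z\}$ in its zone.
\end{itemize}
The plain blocks are copies of $W$, so this word is an extension of cost at most $\epsilon$.

Consider a point of block $b+j$. The entries that have left its training window all came from the slots $\{0\}$. The window thus has a count vector in the $K_n$-layout, and the point is at a uniform probe of its zone, independently of the window. By Chebyshev's inequality, the proportions of the window differ from $\mu_n(j/b)$ by $o_p(1)$, uniformly in $j$.

No point of $(u_{n-1}+\eta_n,u_n)$ is critical. For $j/b$ in any compact subset of this interval, the window is therefore not wary with probability tending to one. The expected value of $e$ is then at least $1/2-o(1)$. These intervals have total length at least $1/2-\sum_n\eta_n\ge3/8$, and the word has length $3T/2$. Its expected risk is at least $1/8-o(1)$. Some realization has risk at least $1/9$, which proves the claim. \qed

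\paragraph{Proof of Theorem \ref{thm4}}
If $T'=o(T)$, choose $s\to\infty$ with $sT'/T\to0$ and apply Theorem \ref{thm1}.

Conversely, suppose that $T'\ge\lambda T$ along a subsequence, with $\lambda\in(0,1]$, and that some method satisfies (\ref{eq3-1}). We use two facts from Kechris (1995). A real Borel function on a Polish space has a continuous restriction to some comeager set (Theorem 8.38 there). Given countably many comeager subsets of finite powers of $\R$, there is a Cantor set whose tuples of distinct points lie in all of them (Mycielski's theorem, Theorem 19.1 there). These facts give a Cantor set $C$ to which Lemma \ref{lem3} applies.

Fix a word $W$ of length $\ell$ with features in $C$, and fix $\delta>0$ and $\epsilon\in(0,1)$. By Lemma \ref{lem3}, it suffices to find arbitrarily large $T$ for which some $\delta$-extension in $C$, of cost at most $\epsilon$, has risk at least $\lambda/10$.

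For each entry $i$, choose nonatomic laws $\nu_i$ and $\nu_i'$ on $C$, supported within $\delta$ of $x_i$, so that all $2\ell$ supports are disjoint. Form independent blocks of length $\ell$. With probability $1-\epsilon$ a block is plain: its $i$-th entry has a feature drawn from $\nu_i$ and label $y_i$. Otherwise it is flipped: its $i$-th entry has a feature drawn from $\nu_i'$ and label $1-y_i$. With a uniform random phase, this process is in $\mathcal P$.

Given the phase, test dates more than $\ell$ steps ahead are independent of the training sample. Since $T'\to\infty$ along the subsequence, (\ref{eq3-1}) implies that
\[
\E\int e(x,1-y_i;\mathcal D)\,\nu_i'(dx)\to0
\]
for every $i$ and every phase of the training window. By (\ref{eqA4}), the same expectation with label $y_i$ tends to one.

Let $N$ be the least multiple of $\ell$ with $N\ge T+T'$. Build a random word of length $2N$. Its first half consists of independent blocks as above. In its second half, the $i$-th entry of every block has an independent feature from $\nu_i'$ and label $y_i$. All features are almost surely distinct. Only the flipped blocks of the first half are spacers, so the cost is at most $\epsilon$ with probability tending to one.

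At least $T'^2/2$ pairs $(a,h)$ satisfy $1\le h\le T'$ and $N-h<a\le N$. For each of them, the window ending at $a$ lies in the first half and the date $a+h$ lies in the second. The expected risk is therefore at least
\[
(1-o(1))\frac{T'}{4N}\ge\frac\lambda8-o(1).
\]
For large $T$ in the subsequence, some realization has cost at most $\epsilon$ and risk at least $\lambda/10$. \qed

\end{document}
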